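\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Optimal Pure Differential Privacy for Convex and Nonconvex\\ Sparse Classification Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Zhang proved a pure privacy bound for sparse classification with convex or nonconvex regularizers. For $n$ records, $p$ features and $K$ iterations, it requires noise of order $K\sqrt p/(n\epsilon)$ in each coordinate, and it gives no accuracy guarantee. We perturb the objective once, by a random piecewise linear function, and prove for an arbitrary regularizer a privacy bound that involves neither $K$ nor $p$. For every coordinatewise concave penalty, the output minimizes the regularized empirical risk over an $L_1$ ball up to $\widetilde O((n\epsilon)^{-4/5})$, with no sparsity or incoherence condition. The best earlier rate we know with logarithmic dependence on $p$ is $\widetilde O((n\epsilon)^{-1/2})$. The general method needs one exact minimization over a finite set. For the $L_1$ regularizer, an ADMM algorithm attains the same rate in polynomially many iterations. For logistic regression with the $L_1$ and $L_{1/2}$ regularizers we prove lower bounds that match up to logarithmic factors, including the dependence on the dimension and on the tuning parameter.
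\end{abstract}

\noindent\textbf{Keywords:} Differential privacy; Sparse classification; Nonconvex regularizer; ADMM; Minimax rate

\section{Introduction}

Classifiers are often trained on personal records with many features, of which only a few matter. A sparse classifier publishes only these few coefficients. It is natural to hope that protecting the records then costs much less than it does for a dense classifier. We determine this cost under the following notion of privacy \cite{DMNS}.

\head{Definition} Two data sets of size $n$ are \emph{adjacent} if they differ in one record. A randomized algorithm $\mathcal M$ is $\epsilon$-\emph{differentially private} if
$$\Pr(\mathcal M(D)\in A)\le e^{\epsilon}\Pr(\mathcal M(D')\in A)$$
for all adjacent $D,D'$ and all measurable $A$. This is also called \emph{pure} privacy. \emph{Approximate} privacy allows a small additive term on the right.
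\medskip

Let $D=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^p$ and $y_i\in\{-1,1\}$. Given a loss $\ell$ and a public regularizer $P$, we study
\begin{equation}\label{model}
\min_{w\in B_R}\ J_D(w)=F_D(w)+P(w),\qquad F_D(w)=\frac1n\sum_{i=1}^n\ell(y_iw^Tx_i),
\end{equation}
where $B_R=\{w:\|w\|_1\le R\}$. The main examples are $P(w)=\lambda\|w\|_q^q$ with $q=1$ or $q=1/2$. For these, the constraint has no effect when $\ell\ge0$ and $R\ge(\ell(0)/\lambda)^{1/q}$. The error of $w\in B_R$ is $\Ex_D(w)=J_D(w)-\min_{B_R}J_D$. The notation $\widetilde O$ hides factors polylogarithmic in the parameters.

Our starting point is the main theorem of Wang and Zhang \cite[Theorem 3]{WZ}. Suppose $\|x_i\|_2\le1$, $|\ell'|\le c_1$ and $0\le\ell''\le c_2$. They run $K$ iterations of the alternating direction method of multipliers (ADMM) with parameter $c$, and add $cb^Tw$ to the step that reads the data, where $b$ has density proportional to $e^{-\gamma\|b\|_2}$. Their privacy bound is
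\begin{equation}\label{old}
\epsilon=K\,\frac{2\gamma c_1+2.8c_2}{cn}.
\end{equation}
(We take the constants from their Lemma 2. Their proof treats $b$ as drawn anew in every iteration.) Each coordinate of $cb$ therefore has standard deviation at least $2c_1K\sqrt p/(n\epsilon)$.

Several results reduce one of the factors $K$ and $\sqrt p$. For convex problems, perturbing the objective once removes $K$ \cite{CMS,KST}, but under pure privacy the noise still has coordinates of order $\sqrt p/(n\epsilon)$. The sharper analyses of this mechanism in \cite{RKW,WA}, and of noisy ADMM in \cite{CL,CBB}, concern convex problems and relaxed notions of privacy. Lin et al.\ \cite{Lin} obtain square-root composition under pure privacy by randomizing the output. Neel et al.\ \cite{NRVW} perturb nonconvex objectives and call an optimization oracle. They obtain approximate privacy, with error polynomial in $p$. The exponential mechanism \cite{MT} over $s$-sparse candidates has a cost linear in $s$, and Chen, Sridharan and Steurer \cite{CSS} recently reached costs of this kind in polynomial time for several other structured problems. On the $L_1$ ball, the best pure-privacy rate we know with logarithmic dependence on $p$ is $\widetilde O((n\epsilon)^{-1/2})$. It comes from Frank--Wolfe methods \cite{AFKT,Lin}, which need a convex objective but allow a larger class of smooth losses. Under approximate privacy, the rate $\widetilde O(1/(n\epsilon))$ is available for convex losses with bounded Euclidean gradients \cite{TTZ}.

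In this paper we keep the data and loss assumptions of \cite{WZ}, and remove both $K$ and $p$ from the privacy bound. Theorem 3 shows that, for any regularizer, noise of size $\widetilde O(\sqrt s/(n\epsilon))$ protects an $s$-sparse output. It also shows that $s\asymp(n\epsilon)^{2/5}$ is always enough for concave penalties, which gives the rate $(n\epsilon)^{-4/5}$. For logistic regression with $P=\lambda\|\cdot\|_q^q$, put
\begin{equation}\label{sq}
s_1=\min\big\{p,\ \lambda^{-2},\ (Rn\epsilon)^{2/5}\big\},\qquad
s_{1/2}=\min\big\{p,\ (R^{3/2}/\lambda)^{2/5},\ (Rn\epsilon)^{2/5}\big\}.
\end{equation}
Corollary 10 states that the minimax error is $R\sqrt{s_q}/(n\epsilon)$ up to logarithmic factors, whenever $s_q$ exceeds a constant multiple of $\max\{1,R^2\}$.

Our algorithms differ from that of \cite{WZ} and release only the final classifier. We work in exact real arithmetic. For nonconvex penalties our optimal method is not a polynomial-time algorithm in general; see Remark 2.

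\section{Differentially Private Sparse Classification Framework}

We first show that \eqref{model} can be restricted to a grid of sparse vectors. We then give a private method for minimizing over this grid.

\subsection{Reduction to a Sparse Grid}

\head{Assumption 1} Every feature vector has $\|x_i\|_2\le1$.

\head{Assumption 2} The loss $\ell$ is twice differentiable, with $|\ell'|\le c_1$ and $0\le\ell''\le c_2$ for constants $c_1,c_2>0$.

\head{Assumption 3} $P(w)=\sum_{j=1}^pP_j(|w_j|)$, where each $P_j:[0,\infty)\to\R$ is concave.

\head{Remark 1} Assumption 3 covers $L_q$ for $0\le q\le1$, SCAD and MCP. We use it only for accuracy. Privacy will hold for every $P:B_R\to\R$.
\medskip

Fix integers $s,\nu\ge1$. Let $N=2^\nu$, $h=R/N$ and
$$W=\{w\in h\mathbb Z^p:\ \|w\|_1\le R,\ \|w\|_0\le s\}.$$
Maurey's classical sampling argument approximates a point of $B_R$ by an $N$-sparse one at a cost of order $1/N$ in the loss. Under Assumption 1, rounding the coordinates reduces this to order $1/N^2$.

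\head{Lemma 1} Let Assumptions 1--3 hold. If $u\in B_R$ and $\min\{N,\|u\|_0\}\le s$, then
$$\min_WJ_D\le J_D(u)+\frac{c_2R^2}{4N^2}.$$

\head{Proof} Write $|u_j|/h=m_j+\pi_j$ with $m_j$ an integer and $0\le\pi_j<1$. We round $\pi$ by the method of Srinivasan \cite{Sri}. While two coordinates lie in $(0,1)$, add $t$ to one and $-t$ to the other. Here $t$ has mean zero and takes the two extreme values that keep both coordinates in $[0,1]$. Each step makes another coordinate integral. If one fractional coordinate remains, round it without bias. No step changes the mean of a coordinate or increases the mean of a product of two distinct coordinates. So the result $\xi\in\{0,1\}^p$ satisfies
$$\E\xi=\pi,\qquad \sum_j\xi_j\le\Big\lceil\sum_j\pi_j\Big\rceil,\qquad \operatorname{Cov}(\xi_j,\xi_l)\le0\quad(j\ne l).$$

Put $U_j=h\sign(u_j)(m_j+\xi_j)$. Then $\|U\|_1\le h\lceil\|u\|_1/h\rceil\le R$ and $\|U\|_0\le\min\{N,\|u\|_0\}$, so $U\in W$. Since $\E|U_j|=|u_j|$, Jensen's inequality gives $\E P(U)\le P(u)$.

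Let $\|x\|_2\le1$, and split $x^TU$ into two sums according to the sign of $x_ju_j$. Within each sum the covariances are nonpositive. Hence $\operatorname{Var}(x^TU)\le2\sum_jx_j^2h^2/4\le h^2/2$. Since $\E U=u$, Taylor's formula gives $\E F_D(U)\le F_D(u)+c_2h^2/4$. \done

\subsection{Sparse Classification with a Single Perturbation}

We will use random functions whose coefficients can be moved, at small cost, so as to add a weighted $L_1$ cone with its tip at any chosen grid point. Such a cone keeps that point optimal when a record changes, whatever the regularizer.

Let $\mathcal I$ consist of the intervals $[(i-1)R2^{-l},iR2^{-l}]$ for $0\le l\le\nu$ and $1\le i\le2^l$, together with their reflections about $0$. For $I\in\mathcal I$, let $\varphi_I(t)$ be the length of the part of $I$ lying between $0$ and $t$. Define
$$\Phi_{\theta,b}(w)=\theta\|w\|_1+\sum_{j=1}^p\sum_{I\in\mathcal I}b_{j,I}\,\varphi_I(w_j).$$
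We write $\mathrm{Lap}(\gamma)$ for the density $\frac\gamma2e^{-\gamma|t|}$ on $\R$, and $\mathrm{Exp}(\gamma)$ for the density $\gamma e^{-\gamma t}$ on $[0,\infty)$.

\begin{algorithm}[ht]
\caption{Private sparse classification with an arbitrary regularizer}
\begin{algorithmic}
\STATE Input: data $D$, radius $R$, integers $s,\nu\ge1$, noise parameter $\gamma>0$.
\STATE Draw $\theta\sim\mathrm{Exp}(\gamma)$ and all $b_{j,I}\sim\mathrm{Lap}(\gamma)$ independently.
\STATE Output: $\hat w=\arg\min_{w\in W}\ J_D(w)+\Phi_{\theta,b}(w)$.
\end{algorithmic}
\end{algorithm}

The construction combines three known ideas. Moving the noise so that a given minimizer survives is the argument for report-noisy-max, and for the separator method of Neel, Roth and Wu \cite{NRW}. One random threshold pays for all unselected coordinates, as in the sparse vector technique \cite{DR}. Noise on dyadic intervals comes from private counting \cite{DNPR}.

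Put $\Delta=2c_1/n$. From $(|t|-\tau)_+\le t^2/(4\tau)$ we get
\begin{equation}\label{soft}
\sum_j(|\delta_j|-\tau)_+\le\frac{\Delta^2}{4\tau}\qquad\text{whenever }\|\delta\|_2\le\Delta\text{ and }\tau>0.
\end{equation}

\head{Lemma 2} Let $w\in W$, and let $\delta\in[0,\infty)^p$ have $\|\delta\|_2\le\Delta$. There are $\tau>0$, an array $z$ and numbers $\rho_j\ge\delta_j$ such that $\tau+\|z\|_1\le2(\nu+1)\Delta\sqrt s$ and
$$\Phi_{\tau,z}(u)=\sum_j\rho_j\big(|u_j-w_j|-|w_j|\big)\qquad\text{for all }u\in B_R.$$

\head{Proof} By binary expansion, the segment between $0$ and $w_j$ is the union of a family $\mathcal I_j\subset\mathcal I$ of at most $\nu$ intervals with disjoint interiors. Take $\mathcal I_j$ empty if $w_j=0$. Checking the three positions of $t$ relative to $0$ and $w_j$ gives, for $|t|\le R$,
$$|t-w_j|-|w_j|=|t|-2\sum_{I\in\mathcal I_j}\varphi_I(t),\qquad |t|=\varphi_{[0,R]}(t)+\varphi_{[-R,0]}(t).$$
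Let $\tau=\Delta/(2\sqrt s)$, $\bar\delta_j=(\delta_j-\tau)_+$ and $\rho_j=\tau+\bar\delta_j$. Starting from $z=0$, add $\bar\delta_j$ to $z_{j,[0,R]}$ and to $z_{j,[-R,0]}$, and subtract $2\rho_j$ from $z_{j,I}$ for each $I\in\mathcal I_j$. The two identities give the required formula. At most $s$ of the families $\mathcal I_j$ are nonempty, so by \eqref{soft},
$$\tau+\|z\|_1\le(2\nu s+1)\tau+2(\nu+1)\sum_j\bar\delta_j\le2(\nu+1)\Big(s\tau+\frac{\Delta^2}{4\tau}\Big)=2(\nu+1)\Delta\sqrt s.$$
\done

The following theorem is our main result.

\head{Theorem 3} Let Assumptions 1 and 2 hold.

(a) For every regularizer $P$, Algorithm 1 is $\epsilon$-differentially private with
\begin{equation}\label{new}
\epsilon=\frac{4(\nu+1)\gamma c_1\sqrt s}{n}.
\end{equation}

(b) Suppose also that Assumption 3 holds, and that either $s\ge N$ or \eqref{model} has an $s$-sparse minimizer. Then
\begin{equation}\label{acc}
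\E\,\Ex_D(\hat w)\le\frac{c_2R^2}{4N^2}+20(\nu+1)\log(4N^2p)\,\frac{c_1R\sqrt s}{n\epsilon}.
\end{equation}

(c) In particular, let $a=c_2R/c_1$, assume $an\epsilon\ge1$, and let $s=N$ be the least power of two that is at least $2(an\epsilon)^{2/5}$. Under Assumption 3, every data set satisfies
$$\E\,\Ex_D(\hat w)=\widetilde O\big(c_1^{4/5}c_2^{1/5}R^{6/5}(n\epsilon)^{-4/5}\big).$$

\head{Proof} (a) Let $D,D'$ be adjacent, and let $x,x'$ be the feature vectors of the differing records. Put $\delta_j=c_1(|x_j|+|x'_j|)/n$. Then $\|\delta\|_2\le\Delta$, and for all $u,w$,
\begin{equation}\label{lip}
\big|(F_{D'}-F_D)(u)-(F_{D'}-F_D)(w)\big|\le\sum_j\delta_j|u_j-w_j|.
\end{equation}
Fix $w\in W$ and take $(\tau,z)$ from Lemma 2. Let $\Omega_D$ be the set of $(\theta,b)$ for which $w$ minimizes $J_D+\Phi_{\theta,b}$ over $W$. For $(\theta,b)\in\Omega_D$ and $u\in W$, Lemma 2 and \eqref{lip} give
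$$(J_{D'}+\Phi_{\theta+\tau,b+z})(u)-(J_{D'}+\Phi_{\theta+\tau,b+z})(w)\ge\sum_j(\rho_j-\delta_j)|u_j-w_j|\ge0.$$
Thus $\Omega_D+(\tau,z)\subset\Omega_{D'}$. Since $\tau>0$, this translation multiplies the noise density by at least $e^{-\gamma(\tau+\|z\|_1)}\ge e^{-\epsilon}$. Hence $\Pr(\Omega_D)\le e^\epsilon\Pr(\Omega_{D'})$.

Two distinct points of $W$ differ in some $\varphi_{[0,R]}(w_j)$ or $\varphi_{[-R,0]}(w_j)$, so ties have probability zero. Therefore $\Pr(\Omega_D)$ is the probability that the algorithm outputs $w$ on $D$, and (a) follows.

(b) The function $t\mapsto\sum_Ib_{j,I}\varphi_I(t)$ vanishes at $0$. On each of the $2N$ grid cells its slope is, up to sign, a sum of $\nu+1$ independent $\mathrm{Lap}(\gamma)$ variables. Let $\Xi$ be the largest absolute slope over all cells and all $j$. Since $\E e^{\gamma b_{j,I}/2}=4/3$,
$$\E e^{\gamma\Xi/2}\le4Np\,(4/3)^{\nu+1}\le4N^2p,\qquad\text{so}\qquad\E\Xi\le\frac2\gamma\log(4N^2p).$$
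The definition of $\hat w$ gives $J_D(\hat w)-\min_WJ_D\le R(\theta+2\Xi)$. The mean of the right side is at most $5R\log(4N^2p)/\gamma$. Substitute $\gamma$ from \eqref{new} and apply Lemma 1.

(c) With this choice, both terms of \eqref{acc} are $\widetilde O\big(c_1R(an\epsilon)^{1/5}/(n\epsilon)\big)$. \done

At a fixed budget $\epsilon$, the slopes of our perturbation are $\widetilde O(c_1\sqrt s/(n\epsilon))$. Those required by \eqref{old} have order at least $c_1K\sqrt p/(n\epsilon)$. Both lemmas are needed for the exponent $4/5$: Lemma 1 with the standard bound for the exponential mechanism would give only $2/3$.

\head{Remark 2} Theorem 3 requires the exact minimizer over $W$, but it does not depend on the number of steps taken to find it. Enumeration visits at most $(2Np+1)^s$ points. Global minimization with concave penalties is NP-hard even without privacy \cite{CGW}.

There is also a polynomial-time local version for any separable $P$. At step $k$, run Algorithm 1 with fresh noise, with $\nabla F_D(w(k))^Tu$ in place of $F_D(u)$, and with the regularizer $P(u)+\frac c2\|u-w(k)\|_2^2$. Call the result $w(k+1)$. Inequality \eqref{lip} still holds. The objective is now separable, so dynamic programming over the two constraints of $W$ minimizes it in $O(psN^2)$ operations. By composition, $K$ such steps from a public starting point are private with $K$ times the bound \eqref{new}, even if all iterates are released. This replaces $\sqrt p$ by $\widetilde O(\sqrt s)$ in the noise of \cite{WZ}. We claim no global accuracy for this version.

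\section{Applications}

We now treat the two models considered in \cite{WZ}. The logistic loss $\ell(t)=\log(1+e^{-t})$ satisfies Assumption 2 with $c_1=1$ and $c_2=1/4$.

\subsection{Private Logistic Regression with $L_1$ Regularizer}

Let $P(w)=\lambda\|w\|_1$ with $\lambda\ge0$. Here the rate of Theorem 3 can be reached by convex optimization, because a linear perturbation by itself makes the solution sparse enough. The argument works for any loss satisfying Assumption 2, and Assumptions 1 and 2 are in force throughout this subsection.

Draw $b_1,\dots,b_p\sim\mathrm{Lap}(\gamma)$ and $\theta\sim\gamma^{-1}\log(2p)+\mathrm{Exp}(\gamma)$ independently. For $\mu>0$, put
$$G(w)=F_D(w)+\frac\mu2\|w\|_2^2+b^Tw,\qquad\Lambda=\lambda+\theta,$$
$$w^*=w_D(b,\theta)=\arg\min_{w\in B_R}\ G(w)+\Lambda\|w\|_1.$$
Let $L=c_2+\mu$ and $H=\mu I+\frac{c_2}n\sum_ix_ix_i^T$. Then $\mu I\preceq\nabla^2G\preceq H\preceq LI$ and $\tr(H-\mu I)\le c_2$.

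We use three standard facts about Lipschitz maps \cite{EG}. They are differentiable almost everywhere. A Lipschitz function has zero gradient almost everywhere on its zero set. If $T:\R^p\to\R^p$ is Lipschitz and injective on a measurable set $\Omega$, then $\int_{T(\Omega)}f=\int_\Omega(f\circ T)|\det\nabla T|$ for measurable $f\ge0$ (the area formula).

For fixed $\theta$, the minimum value $\phi(b)$ is concave in $b$. By strong convexity, its gradient is $w^*$ and is $1/\mu$-Lipschitz. So for almost every $b$, the matrix $M=-\partial w^*/\partial b$ exists, is symmetric, satisfies $0\preceq M\preceq I/\mu$, and has zero rows and columns outside the support $S$ of $w^*$.

Suppose $v\ne0$ is supported on $S$, and $w^*+tv\in B_R$ for all small $|t|$. Along this line the objective is smooth near $t=0$ and has its minimum there. Hence, for any vector $e$ and small $|t|$,
$$\phi(b+te)\le\phi(b)+te^Tw^*+t^2\big(e^Tv+\tfrac12v^THv\big).$$
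The left side equals $\phi(b)+te^Tw^*-\frac12t^2e^TMe+o(t^2)$. Comparing the two and optimizing over multiples of $v$ gives
\begin{equation}\label{Mlow}
e^TMe\ge\frac{(e^Tv)^2}{v^THv}.
\end{equation}

The next lemma uses integration by parts, in the manner of Stein's formula for the degrees of freedom of the Lasso \cite{ZHT}.

\head{Lemma 4} For every data set and every integer $s\ge1$,
$$\Pr(\|w^*\|_0>s)\le\gamma R\Big(\frac{c_2}{s^2}+\frac\mu s\Big).$$

\head{Proof} Since $w^*$ is bounded and Lipschitz in $b$, integration by parts gives $\E M_{jj}=-\gamma\E[w_j^*\sign b_j]$. Summing over $j$ gives $\E\tr M\le\gamma R$.

If $|S|>s$, choose orthonormal vectors $v_1,\dots,v_s$ supported on $S$ and orthogonal to $\sign(w^*)$. Small moves along them preserve $\|w^*\|_1$. By \eqref{Mlow} and the Cauchy--Schwarz inequality,
$$\tr M\ge\sum_{i=1}^s\frac1{v_i^THv_i}\ge\frac{s^2}{c_2+\mu s}.$$
Markov's inequality completes the proof. \done

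We next combine the change of variables of \cite{CMS,KST} with the threshold shift of Lemma 2.

\head{Lemma 5} Let $\mu\ge2c_2/n$, let $D,D'$ be adjacent, and let $A$ be a Borel set of $s$-sparse vectors. Then
$$\Pr(w_D\in A)\le e^{\epsilon_1}\Pr(w_{D'}\in A),\qquad\epsilon_1=\gamma\Delta\sqrt{2s+1}+\frac{1.4c_2}{n\mu}.$$

\head{Proof} Let $\delta(w)=\nabla F_{D'}(w)-\nabla F_D(w)$, so that $\|\delta(w)\|_2\le\Delta$. Let $\tau=\Delta/(2\sqrt{2s+1})$. For a sign pattern $\sigma\in\{-1,0,1\}^p$ with support $S$, $|S|\le s$, define $g^\sigma(w)$ as follows. On $S$ put $g_j^\sigma=\sigma_j$. Outside $S$, let $g_j^\sigma$ be the point of $[-1,1]$ nearest to $-\delta_j(w)/\tau$. The map $z^\sigma=-\delta-\tau g^\sigma$ is Lipschitz, and \eqref{soft} gives
\begin{equation}\label{cost}
\tau+\|z^\sigma(w)\|_1\le(2s+1)\tau+\frac{\Delta^2}{4\tau}=\Delta\sqrt{2s+1}.
\end{equation}

Fix $\theta$ and let $\Omega=\{b:w_D(b,\theta)\in A\}$. For $b\in\Omega$, put $w=w_D(b,\theta)$, $\sigma=\sign(w)$ and $T(b)=b+z^\sigma(w)$. Replacing $(D,b)$ by $(D',T(b))$ changes $\nabla G(w)$ by $-\tau g^\sigma(w)$, and $g^\sigma(w)$ is a subgradient of $\|\cdot\|_1$ at $w$. The optimality condition therefore gives
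$$w_{D'}(T(b),\theta+\tau)=w.$$
So $T(b)$ determines $w$, and then $b$. Thus $T$ is injective on $\Omega$.

On the part of $\Omega$ with sign pattern $\sigma$, the map $T$ agrees with the Lipschitz map $b\mapsto b+z^\sigma(w_D(b,\theta))$. Almost everywhere on this part, the columns of its derivative outside $S$ are those of the identity, and its $S\times S$ block is $I+(\nabla\delta)_{SS}M_{SS}$. Its determinant is therefore $\det(I+M^{1/2}(\nabla\delta)M^{1/2})$. If $x$ is the feature vector removed from $D$, then $\nabla\delta\succeq-\frac{c_2}nxx^T$. So the determinant is at least
$$1-\frac{c_2}nx^TMx\ge1-\frac{c_2}{n\mu}\ge e^{-1.4c_2/(n\mu)}.$$
By \eqref{cost}, the joint noise density at $(T(b),\theta+\tau)$ is at least $e^{-\gamma\Delta\sqrt{2s+1}}$ times its value at $(b,\theta)$. Apply the area formula to each of the finitely many parts of $\Omega$. Their images are disjoint, so summing and integrating over $\theta$ proves the lemma. \done

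We compute $w^*$ with the ADMM splitting used in \cite{WZ}. Fix $c>0$, start from $w(0)=0$ and $V(0)=\nabla G(0)$, and write $Q(k)=w(k)-V(k)/c$.
\begin{align}
\text{Step 1:}\quad Z(k+1)&=\arg\min_{Z\in B_R}\ \Lambda\|Z\|_1+\frac c2\|Z-Q(k)\|_2^2,\label{s1}\\
\text{Step 2:}\quad w(k+1)&=\arg\min_w\ G(w)+\frac c2\|Z(k+1)-w+V(k)/c\|_2^2,\label{s2}\\
\text{Step 3:}\quad V(k+1)&=V(k)+c\,(Z(k+1)-w(k+1)).\label{s3}
\end{align}
Step 1 is a soft thresholding. Let $\zeta(Q)$ be the least $\zeta\ge0$ with $\sum_j(|Q_j|-\Lambda/c-\zeta)_+\le R$, and let
$$r_j(Q)=|Q_j|-\Lambda/c-\zeta(Q).$$
Then $Z_j(k+1)=\sign(Q_j(k))\,r_j(Q(k))_+$. Put $\kappa=2+c/\mu+L/c$ and $\alpha_k=(1+L/c)R(1-1/\kappa)^k$. For a tolerance $\eta>0$, the stopping test is
\begin{equation}\label{stop}
\sqrt p\,\alpha_k\le\eta\qquad\text{and}\qquad\min_j|r_j(Q(k))|>2\alpha_k.
\end{equation}

\head{Lemma 6} If \eqref{stop} holds, then $Z(k+1)$ and $w^*$ have the same support, and $\|Z(k+1)-w^*\|_1\le\eta$. If $\sqrt p\,\alpha_k\le\eta$ and $4\alpha_k<R$, then \eqref{stop} fails with probability at most $4p\gamma(c+2L)\alpha_k$.

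\head{Proof} We begin with the usual contraction argument \cite{LM}. Steps 2 and 3 give $V(k)=\nabla G(w(k))$. Put $U(k)=w(k)+V(k)/c$. Let $V^*=\nabla G(w^*)$, $Q^*=w^*-V^*/c$ and $U^*=w^*+V^*/c$. Step 1 maps $Q^*$ to $w^*$. The number $\Gamma=(w(k)-w^*)^T(V(k)-V^*)$ is at least $\mu\|w(k)-w^*\|_2^2$ and at least $\|V(k)-V^*\|_2^2/L$. Therefore $\|U(k)-U^*\|_2^2\le\kappa\Gamma/c$, and
$$\|Q(k)-Q^*\|_2^2=\|U(k)-U^*\|_2^2-4\Gamma/c\le(1-2/\kappa)^2\|U(k)-U^*\|_2^2.$$
Also $U(k+1)=\frac12U(k)+\frac12(2Z(k+1)-Q(k))$. A proximal map and its reflection are nonexpansive, so $\|U(k)-U^*\|_2$ contracts by the factor $1-1/\kappa$. Initially it is at most $\alpha_0$. Hence
\begin{equation}\label{conv}
\|Z(k+1)-w^*\|_2\le\|Q(k)-Q^*\|_2\le\alpha_k.
\end{equation}
The function $\zeta$ is $1$-Lipschitz in the maximum norm, so $|r_j(Q(k))-r_j(Q^*)|\le2\alpha_k$. Under \eqref{stop} these two numbers have the same sign, which proves the first claim.

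For the second claim it suffices, by taking $t=4\alpha_k$, to show that $\Pr(|r_j(Q^*)|\le t)\le\gamma(c+2L)t$ for $0<t<R$. Condition on all the noise except $b_j$, whose density is at most $\gamma/2$.

Suppose first that $0<r_j(Q^*)\le t$, that is, $0<|w_j^*|\le t$. Let $e_j$ be the $j$th unit vector. If $\|w^*\|_1<R$, take $v=e_j$. Otherwise the support contains some $l\ne j$, and we take $v=e_j-\sign(w_j^*w_l^*)e_l$. In both cases \eqref{Mlow} gives $M_{jj}\ge1/(2L)$ almost everywhere. Since $w_j^*$ is monotone in $b_j$, these values of $b_j$ have measure at most $4Lt$.

Suppose next that $-t\le r_j(Q^*)\le0$. Then $w^*$ equals the minimizer $w^\circ$ under the extra constraint $w_j=0$, which does not depend on $b_j$. If $w^\circ=0$, then $\zeta(Q^*)=0$. Otherwise $\zeta(Q^*)=|Q_l^*|-\Lambda/c-|w_l^\circ|$ for any $l$ in the support. Neither expression involves $b_j$. Since $Q_j^*=-(\partial_jF_D(w^\circ)+b_j)/c$, these values of $b_j$ have measure at most $2ct$. \done

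The algorithm ends by masking the optimization error with a small amount of noise, an idea taken from \cite{Iye}.

\begin{algorithm}[ht]
\caption{Private ADMM with $L_1$ regularizer}
\begin{algorithmic}
\STATE Input: data $D$, integers $s\ge1$ and $K\ge0$, positive parameters $R,c,\gamma,\mu,\eta,\epsilon_0$.
\REPEAT
\STATE Draw a fresh pair $(b,\theta)$.
\STATE Run \eqref{s1}--\eqref{s3} until \eqref{stop} holds at some $k\ge K$, and put $Z=Z(k+1)$.
\UNTIL{$\|Z\|_0\le s$}
\STATE Obtain $Y$ by adding independent $\mathrm{Lap}(\epsilon_0/(2\eta))$ noise to the nonzero entries of $Z$.
\STATE Output: $\hat w=Y/\max\{1,\|Y\|_1/R\}$.
\end{algorithmic}
\end{algorithm}

\head{Theorem 7} (a) If $\mu\ge2c_2/n$, then for all $K$, $c$ and $p$, Algorithm 2 is differentially private with parameter
$$\frac{4\gamma c_1\sqrt{2s+1}}n+\frac{2.8c_2}{n\mu}+\epsilon_0.$$

(b) Given $0<\epsilon\le1$, let $a=c_2R/c_1$ and choose
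$$s=\min\big\{p,\ \lceil c_1^2/\lambda^2\rceil,\ \lceil(an\epsilon)^{2/5}+(3a)^{2/3}\rceil\big\},$$
$$\gamma=\frac{n\epsilon}{8c_1\sqrt{2s+1}},\qquad\mu=\frac{12c_2}{n\epsilon},\qquad\epsilon_0=\frac\epsilon4,\qquad\eta=\frac{c_1R}{18sn(c_1+\lambda)}.$$
Then Algorithm 2 is $\epsilon$-differentially private, and on every data set
$$\E\,\Ex_D(\hat w)\le\frac{49\log(2ep)\,c_1R\sqrt{2s+1}+6c_2R^2}{n\epsilon}.$$
With $K=0$ and $c=\sqrt{\mu L}$, the expected total number of iterations is $\widetilde O(\sqrt{1+n\epsilon})$.

\head{Proof} (a) By Lemma 6, each round ends almost surely and is accepted exactly when $\|w^*\|_0\le s$. This event has positive probability, since $w^*=0$ when $\theta$ is large. The accepted $w^*$ thus has the law of $w_D$ conditioned on being $s$-sparse. Apply Lemma 5 to the numerator of this conditional probability and, with $D,D'$ exchanged, to the denominator. This shows that the accepted $w^*$ is $2\epsilon_1$-differentially private.

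The same holds for the vector $Y^*$ obtained by adding the final noise to $w^*$ instead of $Z$. Given the accepted $(b,\theta)$, Lemma 6 shows that $Y$ and $Y^*$ lie in the same coordinate subspace, and that their densities there differ by a factor of at most $e^{\epsilon_0/2}$. Using this for both $D$ and $D'$ gives the bound $2\epsilon_1+\epsilon_0$.

(b) The three terms in (a) are at most $\epsilon/2$, $\epsilon/4$ and $\epsilon/4$. We claim that a round is accepted with probability at least $1/2$. This is clear if $s=p$.

Suppose $s=\lceil c_1^2/\lambda^2\rceil$. With probability at least $1/2$ we have $\|b\|_\infty\le\theta$. Shrinking a nonzero coordinate is always feasible, so optimality gives $|\partial_jF_D(w^*)|\ge\lambda+\theta-|b_j|\ge\lambda$ on the support. As $\|\nabla F_D\|_2\le c_1$, the support has at most $s$ elements.

In the remaining case, use $\gamma\le n\epsilon/(11c_1\sqrt s)$ in Lemma 4. The probability of rejection is at most
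$$\frac{an\epsilon}{11s^{5/2}}+\frac{12a}{11s^{3/2}}\le\frac5{11}.$$
This proves the claim.

Comparison with a minimizer of \eqref{model} gives $\Ex_D(w^*)\le R(\theta+2\|b\|_\infty)+\mu R^2/2$. Both $\E\theta$ and $\E\|b\|_\infty$ are at most $\log(2ep)/\gamma$, and conditioning on acceptance at most doubles them. So the accepted $w^*$ has expected error at most $6R\log(2ep)/\gamma+\mu R^2/2$. Moreover,
$$\E\|\hat w-w^*\|_1\le2\E\|Y-w^*\|_1\le2\eta(1+8s/\epsilon)\le18s\eta/\epsilon.$$
Since $J_D$ is $(c_1+\lambda)$-Lipschitz in the $L_1$ norm, the last step adds at most $c_1R/(n\epsilon)$. This proves the error bound.

Finally, $\kappa=2+2\sqrt{1+n\epsilon/12}$. Summing the geometric tail in Lemma 6 gives $\widetilde O(\kappa)$ expected iterations per round. The expected number of rounds is at most two, and Wald's identity completes the proof. \done

\head{Remark 3} The inner minimization \eqref{s2} can be avoided. Take $c=L$, and replace Steps 2 and 3 by $w(k+1)=Z(k+1)$ and $V(k+1)=\nabla G(w(k+1))$. The map $w\mapsto w-\nabla G(w)/L$ is $(1-\mu/L)$-Lipschitz, so \eqref{conv} holds with $\alpha_k=R(1-\mu/L)^k$. The privacy and error bounds follow as before. This version takes $\widetilde O(1+n\epsilon)$ expected iterations, each with $O(np+p\log p)$ operations.

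\subsection{Private Logistic Regression with $L_{1/2}$ Regularizer}

Theorem 3(c) applies directly to $P(w)=\lambda\|w\|_{1/2}^{1/2}$. Unless $\lambda$ is very small, the negative curvature of this penalty forces sparser minimizers, and the error is smaller still.

\head{Theorem 8} Let $\ell$ be the logistic loss, let Assumption 1 hold, and suppose that $s_{1/2}\ge1$ in \eqref{sq}. With a data-independent choice of $s$, $\nu$ and $\gamma$, Algorithm 1 is $\epsilon$-differentially private and satisfies
$$\E\,\Ex_D(\hat w)=\widetilde O\big(R\sqrt{s_{1/2}}/(n\epsilon)\big).$$

\head{Proof} We choose $\gamma$ by \eqref{new}. If $s_{1/2}=(Rn\epsilon)^{2/5}$, let $s=N$ be the least power of two that is at least $2s_{1/2}$, and apply \eqref{acc}.

Otherwise $s_{1/2}=\min\{p,(R^{3/2}/\lambda)^{2/5}\}$. We show that a minimizer $u$ of \eqref{model} has $k=\|u\|_0\le3s_{1/2}$. We may assume $k\ge4$ and $\lambda>0$. At least $k/2$ nonzero coordinates satisfy $|u_j|\le2R/k$. The vectors supported on these coordinates and orthogonal to $\sign(u)$ form a space of dimension at least $k/2-1\ge k/4$. For a unit vector $v$ in this space, $u+tv$ is feasible for small $|t|$. The second-order optimality condition gives
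$$v^T\nabla^2F_D(u)v\ge\frac\lambda4\sum_{j:u_j\ne0}v_j^2|u_j|^{-3/2}\ge\frac\lambda4\Big(\frac k{2R}\Big)^{3/2}.$$
Sum over an orthonormal basis and use $\tr\nabla^2F_D\le1/4$. This yields $k^{5/2}\le2^{7/2}R^{3/2}/\lambda$. Together with $k\le p$, it gives $k\le3s_{1/2}$.

Now take $s=\lceil3s_{1/2}\rceil$, let $N$ be the least power of two that is at least $2\sqrt{Rn\epsilon}$, and apply \eqref{acc}. \done

\section{Privacy-Accuracy Tradeoff}

Wang and Zhang measured the tradeoff between privacy and accuracy by simulation. We prove a lower bound for it that holds for every private algorithm, whatever its running time. The proof ends with a packing argument in the style of Hardt and Talwar \cite{HT}. The main task is to build logistic data for which the penalized objective has exponentially many well separated minimizers.

\head{Theorem 9} Let $\ell$ be the logistic loss, $0<\epsilon\le1$, and $P=\lambda\|\cdot\|_q^q$ with $q\in\{1,1/2\}$ and $\lambda\ge0$. Let $d$ be an even integer with
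$$\max\{512,R^2\}\le d\le\min\{p,(Rn\epsilon)^{2/5}\}.$$
Assume $\lambda\le1/(8\sqrt d)$ if $q=1$, and $\lambda\le R^{3/2}/(16d^{5/2})$ if $q=1/2$. For every $\epsilon$-differentially private algorithm $\mathcal M$ with values in $B_R$, some data set $D$ satisfying Assumption 1 has
$$\E\,\Ex_D(\mathcal M(D))\ge\frac{R\sqrt d}{2048\,n\epsilon}.$$

\head{Proof} Write $\ell(t)=\log2-t/2+\psi(t)$, where $\psi(t)=\log\cosh(t/2)\in[0,t^2/8]$. All labels will be $+1$, and all feature vectors will be supported on the first $d$ coordinates. Sums over $j$ run over these coordinates. Put
$$m=\Big\lfloor\frac d{64\epsilon}\Big\rfloor\ge8,\qquad n_2=\Big\lfloor\frac n{8d}\Big\rfloor,\qquad n_3=\Big\lceil\frac{m\sqrt d}{8R}\Big\rceil\le\frac{m\sqrt d}{4R}.$$
For $v\in\{-1,1\}^d$, and for a number $\rho\in[0,1]$ fixed in Step 1, let $D_v$ consist of
\begin{enumerate}
\item[(i)] $\lceil n/2\rceil$ copies of $\mathbf 1/\sqrt d$, where $\mathbf 1=e_1+\dots+e_d$;
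\item[(ii)] $n_2$ copies of each of the $2d$ vectors $\pm\rho e_j$;
\item[(iii)] $n_3$ copies of each of the $2d$ vectors $\pm e_j$;
\item[(iv)] $m$ copies of $v/\sqrt d$;
\end{enumerate}
and enough zero vectors to make $n$ records. There is room for these groups, because $n\ge d^2$, $2dn_2\le n/4$, and $m+2dn_3\le md^{3/2}/R\le n/64$.

Let $\pi=\lceil n/2\rceil/n$ and $\omega=2n_2/n\in[\frac1{8d},\frac1{4d}]$. Up to a constant, $J_{D_v}=\Psi+\Psi_v$, where
\begin{align*}
\Psi(w)&=\pi\,\ell(\mathbf 1^Tw/\sqrt d)+\omega\sum_j\psi(\rho w_j)+P(w),\\
\Psi_v(w)&=\frac mn\Big(-\frac{v^Tw}{2\sqrt d}+\psi\Big(\frac{v^Tw}{\sqrt d}\Big)\Big)+\frac{2n_3}n\sum_j\psi(w_j).
\end{align*}
Let $t_*=2R/d$, and note that $t_*\le2/\sqrt d<0.1$. For $T\subset\{1,\dots,d\}$ with $|T|=d/2$, let $u_T=t_*\sum_{j\in T}e_j$.

\medskip\noindent\emph{Step 1: every $u_T$ minimizes $\Psi$ on $B_R$.} Put $g(t)=\lambda t^q+\omega\psi(\rho t)$. We find $\rho$ and $\lambda'\le1/(8\sqrt d)$ such that
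\begin{equation}\label{tangent}
g(t)\ge\lambda't\quad\text{for }t\ge0,\qquad g(t_*)=\lambda't_*.
\end{equation}
If $q=1$ or $\lambda=0$, take $\rho=0$ and $\lambda'=\lambda$.

Let $q=1/2$ and $\lambda>0$. Put $\chi(x)=x\psi'(x)-\psi(x)=\int_0^xy\psi''(y)\,dy$. Then
$$\big(g(t)/t\big)'=t^{-3/2}\big(\omega t^{-1/2}\chi(\rho t)-\lambda/2\big).$$
On $[0,1]$ we have $0.19\le\psi''\le1/4$. So $x^2/11\le\chi(x)\le x^2/8$ and $x\chi'(x)\ge0.19x^2$ there, and $x^{-1/2}\chi(x)$ is increasing on $(0,1]$. The assumption on $\lambda$ gives
$$\omega t_*^{-1/2}\chi(t_*)\ge\frac{t_*^{3/2}}{88d}\ge\frac\lambda2.$$
We can therefore choose $\rho\in(0,1]$ with $\omega t_*^{-1/2}\chi(\rho t_*)=\lambda/2$. Then $t_*$ minimizes $g(t)/t$ on $(0,1/\rho]$, and the minimum is
$$\lambda'=\omega\,\frac{2\chi(\rho t_*)+\psi(\rho t_*)}{t_*}\le\frac38\omega\rho^2t_*\le0.04\,\omega\rho\le\frac1{8\sqrt d}.$$
For $t>1/\rho$, convexity of $\psi$ gives $g(t)/t\ge\omega\rho\psi(1)>0.1\,\omega\rho$. This proves \eqref{tangent}.

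Now consider $f(t)=\pi\ell(t/\sqrt d)+\lambda't$. It decreases on $[0,R]$, because $R\le\sqrt d$ and $\pi/(1+e)>1/8$. Since $\ell$ is decreasing, \eqref{tangent} gives
$$\Psi(w)\ge f\Big(\sum_j|w_j|\Big)\ge f(R)=\Psi(u_T)\qquad\text{for all }w\in B_R.$$

\noindent\emph{Step 2: an accurate output is correlated with $v$.} Call $v$ admissible if it has at least $d/2$ positive entries. At least half of all sign vectors are admissible. For such $v$, choose $T$ among its positive entries, and let $\beta=mR/(n\sqrt d)$. Then
$$\Psi_v(u_T)\le-\frac\beta2+\frac{\beta R}{8\sqrt d}+\frac{2n_3}n\cdot\frac{R^2}{4d}\le-\frac\beta4.$$
By Step 1, $\Ex_{D_v}(w)\ge\Psi_v(w)+\beta/4$. Hence $\Ex_{D_v}(w)\le\beta/8$ implies $\Psi_v(w)\le-\beta/8$. Since $2n_3/n\ge\beta d/(4R^2)$, such a $w$ lies in
$$A_v=\Big\{w:\ v^Tw\ge\frac R4+\frac d{2R}\sum_j\psi(w_j)\Big\}.$$

\noindent\emph{Step 3: a fixed $w$ lies in few of the sets $A_v$.} Let $t=d/(8R)\ge1/2$. Integrating $\tanh(2ty)\le2t\tanh y$ over $0\le y\le|x|/2$ gives $\log\cosh(tx)\le4t^2\psi(x)=\frac{td}{2R}\psi(x)$. For $v$ uniform on $\{-1,1\}^d$, Markov's inequality now yields
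$$\Pr_v(w\in A_v)\le\exp\Big(-\frac{tR}4+\sum_j\Big[\log\cosh(tw_j)-\frac{td}{2R}\psi(w_j)\Big]\Big)\le e^{-d/32}.$$

\noindent\emph{Step 4: privacy.} Let $D_0$ be obtained by replacing group (iv) with zero vectors. It differs from each $D_v$ in $m$ records, so
$$\Pr(\mathcal M(D_v)\in A_v)\le e^{m\epsilon}\Pr(\mathcal M(D_0)\in A_v).$$
By Step 3, the average of the right side over admissible $v$ is at most $2e^{d/64-d/32}<1/2$. By Step 2, some admissible $v$ then has expected error at least $\beta/16$. The theorem follows from $m\ge d/(128\epsilon)$. \done

\head{Corollary 10} Let $\ell$ be the logistic loss, $0<\epsilon\le1$, and $P=\lambda\|\cdot\|_q^q$ with $q\in\{1,1/2\}$. If $s_q\ge2^{16}\max\{1,R^2\}$, then
$$\Omega\Big(\frac{R\sqrt{s_q}}{n\epsilon}\Big)\le\inf_{\mathcal M}\sup_D\ \E\,\Ex_D(\mathcal M(D))\le\widetilde O\Big(\frac{R\sqrt{s_q}}{n\epsilon}\Big).$$
Here $\mathcal M$ ranges over $\epsilon$-differentially private algorithms with values in $B_R$, and $D$ over data sets satisfying Assumption 1. For $q=1$ the two sides differ by a factor $O(\log p)$.

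\head{Proof} For the lower bound, apply Theorem 9 with $d$ the largest even integer not exceeding $s_q/64$. The upper bound for $q=1/2$ is Theorem 8. For $q=1$, use Theorem 7(b). The assumption on $s_1$ gives $s=O(s_1)$ and $R^2\le R\sqrt{s_1}$. \done

\section{Conclusions}

We have replaced the privacy bound \eqref{old} by a bound that depends on neither the number of iterations nor the dimension, and that holds for every regularizer. For concave penalties it gives error $\widetilde O((n\epsilon)^{-4/5})$, and the exponent cannot be improved. For logistic regression, the optimal error is $R\sqrt{s_q}/(n\epsilon)$ up to logarithmic factors in the range of Corollary 10. When the tuning parameter determines $s_q$, this error grows like $\lambda^{-1}$ for the $L_1$ regularizer as $\lambda$ decreases, but only like $\lambda^{-1/5}$ for the $L_{1/2}$ regularizer.

Three questions remain. We have not determined the logarithmic factors. The lower bound does not cover radii $R$ that are large compared with $\sqrt{s_q}$. Finally, for nonconvex penalties it would be useful to find conditions on the data under which the optimal rate can be reached in polynomial time.

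\end{document}
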